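# Multivariate saddlepoint approximations for bounded summands are exact up to a bounded continuity correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a sum of independent random vectors in $\mathbb R^d$, each supported on a set of diameter at most $b$, and let $I$ be the Legendre transform of its cumulant generating function. We couple $S$ with a vector $Y$, whose density is log-concave and proportional to $e^{-I}$, so that $|S-Y|\le(2d)^\alpha b$ with probability one. Here $\alpha$ is an absolute constant. This brackets the probability of every Borel set, for every sample size and over the whole range, with no smoothness, lattice or eigenvalue condition. The factor $(2d)^\alpha$ cannot be replaced by a number below $d/2$. For integer-valued summands, $Y$ may be replaced by the image of a standard normal vector under the inverse of the nested signed root transformation, with a bound depending only on $b$ and $d$.

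## 1. Introduction

Let $S=X_1+\dots+X_n$ be a sum of independent random vectors in $\mathbb R^d$, each supported on a set of Euclidean diameter at most $b$. Write
$$K(\theta)=\log Ee^{\theta\cdot S},\qquad I(x)=\sup_\theta\{\theta\cdot x-K(\theta)\}.$$
Then $2I(x)$ is the likelihood ratio statistic for $\theta=0$ in the exponential family generated by $S$, and $e^{-I}$ is the exponential factor of the saddlepoint density. Let $Y$ have density proportional to $e^{-I}$, and let $A^r$ be the set of points at distance at most $r$ from $A$. We prove that, for every Borel set $A$,
$$P(S\in A)\le P(Y\in A^{\rho}),\qquad P(Y\in A)\le P(S\in A^{\rho}),\qquad \rho=(2d)^\alpha b, \tag{1.1}$$
where $\alpha$ is an absolute constant. There is no remainder term and no multiplicative constant. On the scale of the mean, the entire error is a continuity correction of at most $\rho/n$.

The normal distribution cannot play this role, since $S$ is bounded. Zaitsev [22] proved the analogue of (1.1) for a normal vector, with enlargement $r$ and an additive remainder $Ce^{-r/(Cb)}$, where $C$ is polynomial in $d$. For fixed $r$, this says nothing about events rarer than the remainder. Recent couplings [4, 7, 8] likewise control moments or tail probabilities of the coupling error, rather than its maximum.

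Daniels [5] introduced saddlepoint approximation of densities, and Lugannani and Rice [16] expressed univariate tail probabilities through the signed root of the likelihood ratio statistic. Feller [9] had earlier treated bounded, non-identically distributed summands by tilting, in one dimension and over part of the range.

Ney [17] and Iltis [12] obtained sharp multivariate large deviation estimates for sets with a dominating point. Wang [21] approximated bivariate distribution functions, and Kolassa [13] approximated orthant probabilities in any dimension.

Kolassa and Li [15] based their approximation on the signed roots for a sequence of nested models, following [14]. They report relative error $O(n^{-1})$ on compact sets of ordinates, for identically distributed summands that have a density or lie on a lattice. These multivariate saddlepoint results are asymptotic, with constants depending on the distribution.

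Exact statements have been known for special univariate families. Zubkov and Serov [23], completing work of Alfers and Dinges [1], showed that the normal probability of the signed root lies between consecutive values of the binomial distribution function. Harremoës [11] gave related inequalities for several other families. Inequality (1.1) is a statement of this kind for all bounded summands, all dimensions and all Borel sets. It is also an analogue for measures of the Shapley–Folkman theorem [19], by which the support of $S$ is within a distance independent of $n$ of its convex hull.

The results apply, for example, to the joint distribution of the sufficient statistics in any logistic regression with bounded covariates. They have three limitations. We do not compute $\alpha$, and the proof would not give a numerically useful value. We do not treat conditioning on exact values of some coordinates. Finally, the relative error implied by (1.1) is larger than $O(n^{-1})$; see Section 6.

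Section 2 states the theorems and sets up the nested models. Section 3 gives marginal and local estimates. Section 4 converts them into (1.1). Section 5 treats the signed roots, and Section 6 contains three examples.

## 2. Multivariate framework

We assume that $\Sigma=\operatorname{Cov}S$ is nonsingular; otherwise $Y$ is defined on the affine hull of the support of $S$. The function $I$ is convex and $\mathcal Z=\int e^{-I}$ is positive and finite. Thus $Y$ has the log-concave density $e^{-I}/\mathcal Z$. We use repeatedly that marginals and convolutions of log-concave densities are log-concave [18].

**Theorem 2.1.** *There is an absolute constant $\alpha$ with the following property. If $X_1,\dots,X_n$ are independent and their supports have diameter at most $b$, then $S$ and $Y$ can be defined on one probability space so that $|S-Y|\le(2d)^\alpha b$ almost surely. In particular, (1.1) holds.*

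For $0\le k\le d$, write $x_{[k]}=(x_1,\dots,x_k)$ and identify $\mathbb R^k$ with $\mathbb R^k\times\{0\}$. Let $\Omega_k$ be the interior of the convex hull of the support of $S_{[k]}$. The $k$th nested model has
$$I_k(u)=\sup_{\theta\in\mathbb R^k}\{\theta\cdot u-K(\theta)\}=\min_y I(u,y).$$
For $u\in\Omega_k$, the supremum is attained at the saddlepoint $\hat\tau_k(u)=\nabla I_k(u)$. The fitted mean $m_k(u)=\nabla K(\hat\tau_k(u))\in\mathbb R^d$ has $u$ as its first $k$ coordinates, and $I(m_k(u))=I_k(u)$. Off $\Omega_k$ we put $|\hat\tau_k|=\infty$. For $k=0$, we have $I_0=0$, $\hat\tau_0=0$ and $m_0=ES$.

For $u\in\Omega_{j-1}$, let $J_u(t)=I_j(u,t)-I_{j-1}(u)$. The signed roots are
$$w_j(u,t)=\operatorname{sign}(J_u'(t))\sqrt{2J_u(t)}.$$
They are those of [15], apart from a factor $\sqrt n$ and a reversal of the order of the coordinates.

To invert them, let $\xi_j(z;u)$ be the right endpoint of $\{t:J_u(t)\le z^2/2\}$ if $z\ge0$, and the left endpoint if $z<0$. This is the inverse of $w_j(u,\cdot)$, continued as a constant beyond its range. For integer-valued summands, we show in Section 5 that $\xi_j(z;\cdot)$ is Lipschitz, so it extends to the closure of $\Omega_{j-1}$. We then define $\Xi:\mathbb R^d\to\mathbb R^d$ recursively by
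$$\Xi_j(z)=\xi_j\bigl(z_j;\Xi(z)_{[j-1]}\bigr).$$
This map sends the vector of signed roots of any $x\in\Omega_d$ back to $x$.

**Theorem 2.2.** *Suppose, in addition, that the $X_i$ take values in $\mathbb Z^d$ and that $\Sigma$ is nonsingular. For any order of the coordinates, $S$ can be coupled with a standard normal vector $W$ so that $|S-\Xi(W)|\le C(b,d)$ almost surely. The constant depends only on $b$ and $d$.*

Until the end of Section 4, we rescale, translate and rotate so that
$$b=1,\qquad EX_i=0,\qquad \Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2),\qquad \sigma_1\ge\dots\ge\sigma_d>0.$$
Put $|\eta|_\Sigma^2=\eta^{\mathrm T}\Sigma\eta$, $s_j=\max(1,\sigma_j)$ and $\Lambda=\det(\mathrm{Id}+\Sigma)^{1/2}$. The closed ball with center $x$ and radius $r$ is $B(x,r)$.

A number is called *polynomial* if it lies between $2$ and $(2d)^a$ for an absolute constant $a$. The letter $C$ denotes a polynomial number that may change at each occurrence. The number of successive choices of such constants does not depend on $d$. Note that $C^d$, the volume of $B(0,C)$ and the reciprocal volume of $B(0,1)$ are all at most $e^C$.

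Tilting by $e^{\theta\cdot S-K(\theta)}$ preserves independence and supports. Hence $|K'''(\theta)(u,v,v)|\le|u|\,K''(\theta)(v,v)$, which gives the familiar comparison
$$K''(\theta)\preceq e^{|\theta-\theta'|}K''(\theta')\qquad\text{for all }\theta,\theta'. \tag{2.1}$$

We also need the global inequality
$$|\nabla K(\theta)-\Sigma\theta|\le K(\theta). \tag{2.2}$$
To see it, put $\ell_i=\theta\cdot X_i-\log Ee^{\theta\cdot X_i}$. Then $\nabla K(\theta)-\Sigma\theta=\sum_iE[X_i(e^{\ell_i}-1-\ell_i)]$. Here $|X_i|\le1$, and the nonnegative variables $e^{\ell_i}-1-\ell_i$ have expectations summing to $K(\theta)$.

The Jacobian of $\hat\tau_k$ is the inverse of the leading $k\times k$ block of $K''(\hat\tau_k)$. Applying (2.1) on the compact set $\{|\hat\tau_k|\le1\}$ gives, for all $u,v\in\mathbb R^k$,
$$\bigl|\min(1,|\hat\tau_k(u)|)-\min(1,|\hat\tau_k(v)|)\bigr|\le\frac{e}{\sigma_k}|\Sigma^{-1/2}(u-v)|\le\frac{e}{\sigma_k^2}|u-v|. \tag{2.3}$$

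Finally, let
$$I^{(r)}(x)=\min_{B(x,r)}I=\sup_\theta\{\theta\cdot x-K(\theta)-r|\theta|\}. \tag{2.4}$$
Suppose that $u=x_{[k]}$ has $|\hat\tau_k(u)|\le1$. Taking $\theta=\hat\tau_k(u)+\eta$ and using (2.1), we obtain
$$I^{(r)}(x)\ge I_k(u)+\eta\cdot(x-m_k(u))-4|\eta|_\Sigma^2-2r\qquad\text{for }|\eta|\le1. \tag{2.5}$$

## 3. Marginal and local approximation

A local limit theorem in $\mathbb R^d$ has relative error of order $1/\sigma_d$. Used alone, it would permit a displacement of order $\sigma_1/\sigma_d$. We therefore approximate each nested marginal to its own accuracy. Let
$$\varepsilon_k(u)=\min\{1,|\hat\tau_k(u)|+\sigma_k^{-1}\},\qquad g_k(u)=\frac{e^{-I_k(u)}}{(2\pi)^{k/2}\sigma_1\cdots\sigma_k},$$
with $\varepsilon_0=0$ and $g_0=1$. For a density $p$ on $\mathbb R^d$, let $p_k$ be the density of the first $k$ coordinates, with $p_0=1$. The property we seek is
$$|p_k(u)/g_k(u)-1|\le C\varepsilon_k(u)\quad\text{whenever }\varepsilon_k(u)\le1/C,\qquad 1\le k\le d. \tag{3.1}$$

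This property survives the addition of an independent vector of polynomially bounded length. Indeed, if $|v-u|\le C$, then (2.3) gives $\varepsilon_k(v)\le C\varepsilon_k(u)$. When $\varepsilon_k(u)$ is small, it follows that $|I_k(v)-I_k(u)|\le C\varepsilon_k(u)$.

We first treat $Y$. The next lemma does not require $\Sigma$ to be diagonal.

**Lemma 3.1.** *Let $Z_k(u)=\int e^{I_k(u)-I(u,y)}\,dy$, with $Z_d=1$. For $u,v\in\Omega_k$,*
$$|\log Z_k(u)-\log Z_k(v)|\le(d-k)\,|\hat\tau_k(u)-\hat\tau_k(v)|.$$

*Proof.* First replace $K$ by $K+\delta|\theta|^2/2$, with $\delta>0$. Inequality (2.2) remains true, for every tilt after centering. The function $I$ becomes finite and smooth, with Hessian bounded above and away from zero. This justifies the differentiation and integrations by parts below.

It suffices to bound the gradient of $\log Z_k$ with respect to $\hat\tau_k$. Tilting by $\hat\tau_k(u)$ does not change $I-I_k$. After tilting and centering, we may therefore take $u=0$ and $\hat\tau_k(u)=0$. Let $\Sigma=K''(0)$ refer to this new model, and let $\Sigma_k$ be its leading $k\times k$ block.

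Write $\theta=\nabla I(0,y)=(\theta',\eta)\in\mathbb R^k\times\mathbb R^{d-k}$. Let $\langle\cdot\rangle$ denote averaging over $y$ with weight $e^{-I(0,y)}$. The gradient to be bounded is $-\Sigma_k\langle\theta'\rangle$. Integration by parts gives
$$\langle\eta\rangle=0,\qquad\langle\eta\cdot y\rangle=d-k.$$
Since $\nabla K(\theta)=(0,y)$, inequality (2.2) gives
$$|(\Sigma\theta)_{[k]}|\le K(\theta)=\eta\cdot y-I(0,y)\le\eta\cdot y.$$
Averaging yields $|\Sigma_k\langle\theta'\rangle|\le d-k$.

As $\delta\downarrow0$, the modified $I$ and $I_k$ increase to the original functions, and the saddlepoints converge on $\Omega_k$. Dominated convergence finishes the proof. ∎

**Lemma 3.2.** *The density $p$ of $Y$ satisfies (3.1). Moreover, $\sup p_k\le Cg_k(0)$ when $\sigma_k\ge C$.*

*Proof.* We may assume that $\sigma_k\ge C$. Put $t=|\Sigma^{-1/2}u|$ and $T=\sigma_k^{1/3}$. For $t\le T$, (2.3) gives $|\hat\tau_k(u)|\le et/\sigma_k$, and (2.1) then gives $I_k(u)=\frac12t^2\{1+O(t/\sigma_k)\}$. Since $p_k=e^{-I_k}Z_k/\mathcal Z$, Lemma 3.1 shows that
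$$\log\frac{p_k(u)}{p_k(0)}=-\frac{t^2}2+O\Bigl(\frac{t^3+d\,t}{\sigma_k}\Bigr),\qquad t\le T.$$
The implied constant is absolute, and the error term is bounded on this range. For $t>T$, log-concavity bounds the left side by $-tT/4$.

These estimates bound the supremum. Integrating them gives $|p_k(0)/g_k(0)-1|\le C/\sigma_k$. A second application of Lemma 3.1 gives (3.1). ∎

The sum $S$ may be lattice, nearly lattice or singular. We construct one bounded perturbation that smooths all its nested marginals. The construction combines the ideas of zero biasing [10] and volume sampling [6].

**Lemma 3.3.** *There is a vector $V$, independent of $S$, with $|V|\le3d^2$ and with density at most one, such that the density $p$ of $S+V$ satisfies both conclusions of Lemma 3.2.*

*Proof.* Let $X_i'$ be an independent copy of $X_i$, and let $N$ be half the sum of the laws of the vectors $X_i-X_i'$. This measure is carried by the unit ball, and $\int zz^{\mathrm T}N(dz)=\Sigma$. Draw $D_1,\dots,D_d$ from
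$$\frac{\det(z_1,\dots,z_d)^2}{d!\,\det\Sigma}\,N(dz_1)\cdots N(dz_d).$$
Put $V'=\sum_jU_jD_j$, where the $U_j$ are independent and uniform on $[-1,1]$. The Cauchy–Binet formula shows that the displayed measure is a probability measure. It also gives, for $\zeta\in\mathbb C^d$,
$$Ee^{\zeta\cdot V'}=\det M(\zeta),\qquad M(\zeta)=\Sigma^{-1/2}\int zz^{\mathrm T}\,\frac{\sinh(\zeta\cdot z)}{\zeta\cdot z}\,N(dz)\,\Sigma^{-1/2}.$$
Let $V$ be the sum of $d$ copies of $V'$ and two vectors uniform on $[-1,1]^d$, all independent.

Put $Q(\xi)=\int\{1-\cos(\xi\cdot z)\}N(dz)$, and let $|\theta|\le1/d$. The Cauchy–Schwarz inequality gives
$$\|M(\theta+i\xi)\|\le e^{1/d},\qquad\|M(\theta+i\xi)-M(i\xi)\|\le2|\theta|,$$
and
$$|M(i\xi)\Sigma^{1/2}\xi|=\Bigl|\Sigma^{-1/2}\int z\sin(\xi\cdot z)\,N(dz)\Bigr|\le\sqrt{2Q(\xi)}.$$
The last two inequalities bound the smallest singular value of $M(\theta+i\xi)$, and the first bounds the others. Thus
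$$|\det M(\theta+i\xi)|\le6\bigl(|\theta|+\sqrt{Q(\xi)}/|\xi|_\Sigma\bigr). \tag{3.2}$$

Let $\varphi_\theta$ be the characteristic function of the centered sum under the tilt $\theta$. Each tilted summand has density at least $e^{-|\theta|}$ with respect to its original law. Symmetrization therefore gives
$$|\varphi_\theta(\xi)|\le\exp\{-e^{-2|\theta|}Q(\xi)\}. \tag{3.3}$$
Taylor expansion of each factor, followed by (2.1), gives
$$\bigl|\log\varphi_\theta(\xi)+\tfrac12|\xi|_\Sigma^2\bigr|\le(|\theta|+|\xi|)\,|\xi|_\Sigma^2\qquad(|\theta|\le1,\ |\xi|\le\tfrac12). \tag{3.4}$$

Now suppose that $\varepsilon=\varepsilon_k(u)\le1/C$, and take $\theta=\hat\tau_k(u)$. By Fourier inversion,
$$p_k(u)=\frac{e^{-I_k(u)}}{(2\pi)^k}\int_{\mathbb R^k}\varphi_\theta(\xi)\,Ee^{(\theta+i\xi)\cdot V}\,d\xi.$$
On $\mathbb R^k$ we have $|\xi|\le|\xi|_\Sigma/\sigma_k$. For $|\xi|\le1/(8d)$, (3.4) shows that the integrand differs from $e^{-|\xi|_\Sigma^2/2}$ by at most
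$$C\varepsilon(1+|\xi|_\Sigma)^3\exp\Bigl\{-\frac12\Bigl(1-\frac1{2d}\Bigr)|\xi|_\Sigma^2\Bigr\}.$$
By Markov's inequality, a fraction at most $C/\sigma_k$ of the Gaussian integral lies outside this region. The region therefore contributes $g_k(u)$, with relative error at most $C\varepsilon$.

For $|\xi|>1/(8d)$, (3.2) and (3.3) bound the modulus of the integrand by
$$(C\varepsilon)^d(1+\sqrt Q)^de^{-Q/2}\prod_{j\le k}\frac1{1+\xi_j^2}\le(C\varepsilon)^de^{-Q/4}\prod_{j\le k}\frac1{1+\xi_j^2}.$$
Divide $\mathbb R^k$ into cubes of side $1/d$. On a given cube, let $\xi_0$ minimize $Q$. Since $\sqrt Q$ is even and subadditive, on that cube
$$Q(\xi)\ge\tfrac14Q(\xi-\xi_0)\ge\tfrac1{12}|\xi-\xi_0|_\Sigma^2.$$
The integral of $e^{-Q/4}$ over the cube is thus at most $C^k/(\sigma_1\cdots\sigma_k)$. The suprema of $\prod_j(1+\xi_j^2)^{-1}$ over the cubes sum to at most $C^k$. Hence this region contributes at most $(C\varepsilon)^dg_k(u)$, which is at most $C\varepsilon g_k(u)$ once $C\varepsilon\le1$. This proves (3.1).

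At $\theta=0$, the same estimates bound the integral of the modulus of the characteristic function. This gives the bound on $\sup p_k$. ∎

The next estimate is much cruder, but it holds at every point.

**Lemma 3.4.** *Let $T$ be $S$ or $Y$. For all $x$,*
$$P(|T-x|\le1)\le\frac{e^C}{\Lambda}\,e^{-I^{(3d)}(x)},\qquad P(|T-x|\le C)\ge\frac{e^{-C}}{\Lambda}\,e^{-I(x)}.$$

*Proof.* Let $k$ be the number of $\sigma_j$ exceeding a sufficiently large polynomial threshold. Then $1\le\Lambda/(\sigma_1\cdots\sigma_k)\le e^C$. Lemmas 3.2 and 3.3 give
$$\sup_xP(|T-x|\le1)\le e^C/\Lambda,\qquad P(|T_{[k]}|\le4d^2)\ge e^{-C}/\Lambda. \tag{3.5}$$
Both statements are trivial if $k=0$.

Let $T_\theta$, $\Lambda_\theta$ and $\mathcal Z_\theta$ be the corresponding objects for the tilted summands. Then
$$P(T\in dx)=c_\theta\,e^{K(\theta)-\theta\cdot x}P(T_\theta\in dx), \tag{3.6}$$
where $c_\theta=1$ for $S$ and $c_\theta=\mathcal Z_\theta/\mathcal Z$ for $Y$. By (2.1), the centered tilted cumulant generating function is at most $e^{|\theta|}K$. Its Legendre transform is therefore at least $I(e^{-|\theta|}x)$, and so $\mathcal Z_\theta\le e^{d|\theta|}\mathcal Z$. Exchanging the two models, and applying (2.1) to $\Lambda_\theta$, we find that
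$$|\log c_\theta|\le d|\theta|,\qquad|\log(\Lambda_\theta/\Lambda)|\le d|\theta|/2.$$
Apply the first part of (3.5) to $T_\theta$. This gives
$$P(|T-x|\le1)\le e^C\Lambda^{-1}\exp\{K(\theta)-\theta\cdot x+3d|\theta|\}.$$
Minimizing over $\theta$ proves the upper bound.

Write $x=(x_{[k]},y)$. Inequality (2.5) for the model with no free coordinates, with $\eta$ directed along $y$, gives $I^{(3d)}(x)\ge|y|-C$. By the upper bound, the set $\{|x_{[k]}|\le4d^2,\ |y|>R\}$ has probability at most $e^{C-R/2}/\Lambda$. Combined with (3.5), this gives a polynomial $C_1$ such that
$$P(|T-ES|\le C_1)\ge e^{-C}/\Lambda. \tag{3.7}$$
This statement also holds for every tilted model.

Now let $I(x)<\infty$ and $r=C_1+2d$. The supremum in (2.4) is attained at some $\theta$. The point $z=\nabla K(\theta)$ satisfies $|z-x|\le r$ and
$$I(z)=\theta\cdot x-K(\theta)-r|\theta|\le I(x)-r|\theta|.$$
By (3.6) and the tilted form of (3.7),
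$$P(|T-z|\le C_1)\ge e^{-C}\Lambda^{-1}e^{-I(z)-r|\theta|}\ge e^{-C}\Lambda^{-1}e^{-I(x)}.\qquad∎$$

## 4. Multivariate distribution approximation

We use the same letter for a density and its measure. Call a density $p$ *regular* if it satisfies (3.1) and, for all $x$,
$$p(x)\le e^C\Lambda^{-1}e^{-I^{(C)}(x)},\qquad p(B(x,C))\ge e^{-C}\Lambda^{-1}e^{-I(x)}. \tag{4.1}$$
Let $V_0$ be uniform on the unit ball and independent of $Y$. By Section 3, the densities of $S+V$ and $Y+V_0$ are regular. Regularity survives the addition of an independent vector of polynomially bounded length.

**Lemma 4.1.** *Let $p$ be regular, $0\le k<d$ and $\varepsilon_k(u)\le1/C$. The conditional law $\nu$ under $p$, given $x_{[k]}=u$, satisfies*
$$\int e^{h|x-m_k(u)|/2}\,d\nu\le\exp(C+2h^2s_{k+1}^2),\qquad0\le h\le1.$$

*Proof.* The vector $v=x-m_k(u)$ lies in $\{0\}\times\mathbb R^{d-k}$. By (4.1), (3.1) and (2.5), its conditional density is at most
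$$\frac{e^{C-\Psi(v)}}{s_{k+1}\cdots s_d},\qquad\Psi(v)=\sup_{|\eta|\le1}\{\eta\cdot v-4|\eta|_\Sigma^2\}.$$
The choices $\eta=hv/|v|$ and $\eta=\pm e_l/s_l$, where $e_l$ is the $l$th coordinate vector, give
$$\Psi(v)\ge h|v|-4h^2s_{k+1}^2,\qquad\Psi(v)\ge\frac1d\sum_{l>k}\frac{|v_l|}{s_l}-4.$$
Average these two bounds and integrate. ∎

We next obtain (1.1) up to a constant factor.

**Lemma 4.2.** *If $p$ and $q$ are regular, then $p(A)\le9\,q(A^C)$ for every Borel set $A$.*

*Proof.* We may assume that $A$ is compact. Choose $c=1/C$ so that, when $\varepsilon_k\le c$, both $p_k$ and $q_k$ lie between $g_k/2$ and $2g_k$, and Lemma 4.1 applies to $q$. By (4.1), there is a polynomial $r$ such that, for every $R>r$,
$$p(B(x,1))\le e^C\Lambda^{-1}e^{-I^{(r)}(x)},\qquad q(B(x,2R))\ge e^{-C}\Lambda^{-1}e^{-I^{(R)}(x)}.$$
The constants here do not depend on $R$.

Call $x$ *remote* if $I^{(r)}(x)\ge I^{(R)}(x)+(R-r)c/20$. This includes the case $I^{(r)}(x)=\infty$. Take a maximal family of remote points of $A$ at mutual distances at least one, and let $O$ be the union of the open unit balls about them. The concentric balls of radius $2R$ overlap at most $(4R+1)^d$ times. Hence
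$$p(O)\le e^{C-(R-r)c/20}(4R+1)^d\,q(A^{2R})\le q(A^{2R})$$
for a sufficiently large polynomial $R$, which we now fix.

Let $x\in A\setminus O$, so that $x$ is not remote. The supremum defining $I^{(R)}(x)$ is attained at some $\theta$, and $|x-\nabla K(\theta)|\le R$. Since $I^{(r)}(x)\ge I^{(R)}(x)+(R-r)|\theta|$, we have $|\theta|<c/20$.

Let $k$ be the number of $\sigma_j$ exceeding a polynomial threshold $L$, and put $u=x_{[k]}$. If $k\ge1$, then (2.1) and the ordering of the variances give
$$\bigl|\Sigma^{-1/2}\{\nabla K(\theta)-\nabla K(\theta_{[k]})\}\bigr|\le e\,|\theta-\theta_{[k]}|_\Sigma\le e\sigma_k|\theta|.$$
The saddlepoint $\hat\tau_k$ at $\nabla K(\theta_{[k]})_{[k]}$ is $\theta_{[k]}$. Thus (2.3) gives
$$\varepsilon_k(u)\le9|\theta|+eR/L^2+1/L\le c$$
for a suitable $L$. This also holds when $k=0$.

Put $m=m_k(u)$. Applying (2.5) with $\eta$ directed along $x-m$, and then using $\theta\cdot m-K(\theta)\le I(m)=I_k(u)$, we get
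$$I_k(u)+|x-m|-4L^2-2R\le I^{(R)}(x)\le I_k(u)+|\theta|\,|x-m|.$$
Therefore $|x-m|\le C$. By Lemma 4.1, at least half of the conditional mass of $q$ given $u$ is within $C$ of $m$, and hence lies in $A^C$. When $k=d$ this is trivial.

Let $E$ be the projection of $A\setminus O$ on $\mathbb R^k$. Then
$$p(A\setminus O)\le p_k(E)\le4q_k(E)\le8q(A^C).$$
Adding the bound for $p(O)$ finishes the proof. ∎

To remove the factor 9, we use an isoperimetric inequality of Bobkov [2]. Let $\nu$ be a log-concave probability measure on a Euclidean space, and let $\nu^+(A)=\liminf_{\delta\downarrow0}\{\nu(A^\delta)-\nu(A)\}/\delta$. For every Borel set with $\nu(A)=t$ and every ball $B(x_0,R)$,
$$2R\,\nu^+(A)\ge t\log\frac1t+(1-t)\log\frac1{1-t}+\log\nu(B(x_0,R)). \tag{4.2}$$
We also use the co-area inequality $\int\nu^+\{f>a\}\,da\le\int|\nabla f|\,d\nu$ for Lipschitz $f$ [3]. Here $|\nabla f|(x)=\limsup_{y\to x}|f(y)-f(x)|/|y-x|$.

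**Lemma 4.3.** *Let $q$ be regular and log-concave. Let $f$ be bounded and Lipschitz, and put $f_k=E_q(f\mid x_{[k]})$. Then*
$$\sum_{k=1}^dE_q\bigl[\varepsilon_k\,|f_k-f_{k-1}|\bigr]\le C\,E_q|\nabla f|.$$

*Proof.* Choose $c=1/C$ so that Lemma 4.1 applies when $\varepsilon_k\le c$. Define a function of $x_{[j]}$ by
$$\omega_j=\mathbf 1\{\varepsilon_{j-1}\le c\}\,\min\Bigl\{1,\ \frac1{s_j}+\frac{|x_j-(m_{j-1})_j|}{s_j^2}\Bigr\}.$$
At the point $(m_{j-1})_{[j]}$, the saddlepoint $\hat\tau_j$ equals $\hat\tau_{j-1}$. So (2.3) gives $\varepsilon_j\le\varepsilon_{j-1}+e\omega_j$ whenever $\varepsilon_{j-1}\le c$. Sum this inequality up to $k$, stopping earlier if some $\varepsilon_j$ exceeds $c$. Since $\varepsilon_k\le1$, in either case
$$\varepsilon_k\le\frac ec\sum_{j\le k}\omega_j. \tag{4.3}$$
For $l\ge j$, Jensen's inequality gives $E_q[\omega_j|f_l-f_{j-1}|]\le E_q[\omega_j|f-f_{j-1}|]$. By (4.3) and the triangle inequality, it suffices to prove that
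$$E_q\bigl[\omega_j|f-f_{j-1}|\bigr]\le C\,E_q|\nabla f|. \tag{4.4}$$

Condition on $x_{[j-1]}=u$, where $\varepsilon_{j-1}(u)\le c$. The conditional law $\nu$ is log-concave. Put
$$v=x-m_{j-1}(u),\qquad s=s_j,\qquad\omega=\min(1,s^{-1}+|v|s^{-2}),$$
so that $\omega\ge\omega_j$. For $0<t\le1/2$, let $\ell=\log(1/t)$ and $h=\min(1,\sqrt\ell/s)$. Lemma 4.1 gives
$$\int e^{h|v|/2}\,d\nu\le e^{C\ell}. \tag{4.5}$$
By Markov's inequality, $\nu(|v|>C\ell/h)\le t/4$. With this ball, the last two terms in (4.2) have a nonnegative sum. Therefore
$$\nu^+(A)\ge th/C\qquad\text{if }\nu(A)\in\{t,1-t\}.$$

On the other hand, if $\nu(A)=t$, then (4.5) and Jensen's inequality give $\int_A|v|\,d\nu\le Ct\ell/h$. Hence
$$\int_A\omega\,d\nu\le t\min\Bigl\{1,\ \frac1s+\frac{C\ell}{hs^2}\Bigr\}\le Cth.$$
Thus $C\nu^+(A)$ bounds the integral of $\omega$ over whichever of $A$ and its complement has probability at most $1/2$.

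Let $M$ be a median of $f$ under $\nu$. Apply this bound to the sets $\{f>a\}$ and integrate over $a$. The co-area inequality gives
$$\int|f-M|\,\omega\,d\nu\le C\int|\nabla f|\,d\nu.$$
Finally, $\omega\ge1/s$, while Lemma 4.1 with $h=1/s$ gives $\int\omega\,d\nu\le C/s$. It follows that
$$|f_{j-1}(u)-M|\int\omega\,d\nu\le C\int|f-M|\,\omega\,d\nu.$$
We may therefore replace $M$ by $f_{j-1}(u)$. Integrating over $u$ proves (4.4). ∎

*Proof of Theorem 2.1.* By Lemma 4.2, there is a polynomial $R_0$ such that
$$P(S+V\in A)\le9P(Y+V_0\in A^{R_0})$$
for every Borel set $A$. Let $p$ be the density of $S+V+U$, and $q$ that of $Y+V_0+U_0$. Here $U$ and $U_0$ are independent of the other vectors and uniform on $B(0,dR_0)$ and $B(0,(d+1)R_0)$, respectively. Both densities are regular, $q$ is log-concave, and
$$p\le9(1+1/d)^dq\le25q.$$
Use (3.1) where $\varepsilon_k$ is small, and this inequality elsewhere. We obtain $|p_k-q_k|\le C\varepsilon_kq_k$ everywhere.

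Since $f_d=f$ and $f_0$ is constant, Lemma 4.3 gives
$$\int f\,(p-q)=\sum_{k=1}^d\int(f_k-f_{k-1})(p_k-q_k)\le C_2\int|\nabla f|\,q \tag{4.6}$$
for every bounded Lipschitz $f$, with $C_2$ polynomial. Lemma 4.2 also gives a polynomial $R_1$ such that $q(E)\le9p(E^{R_1})$ for every Borel set $E$.

Let $R=\max(4R_1,36C_2)$. For a nonempty closed set $A$, let $\delta(x)$ be the distance from $x$ to $A$. Let $f$ equal one where $\delta\le R$ and zero where $\delta\ge2R$, and let it be linear in $\delta$ in between. Put
$$H_1=\{R\le\delta\le3R/2\},\qquad H_2=\{3R/2<\delta\le2R\}.$$
The set $H_1^{R_1}$ is disjoint from $A$, and $f\ge1/4$ on it. Also $f\le1/2$ on $H_2$. Therefore
$$\int fp\ge p(A)+\frac{q(H_1)}{36},\qquad\int fq\le q(A^{2R})-\frac{q(H_2)}2.$$
Since $|\nabla f|\le R^{-1}\mathbf 1_{H_1\cup H_2}$, (4.6) yields
$$p(A)-q(A^{2R})\le\Bigl(\frac{C_2}R-\frac1{36}\Bigr)q(H_1\cup H_2)\le0.$$

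By Strassen's theorem [20], the inequality $p(A)\le q(A^{2R})$ for all closed $A$ implies that $p$ and $q$ have a coupling at distance at most $2R$. The vectors $V$, $U$, $V_0$ and $U_0$ have polynomially bounded length. Gluing the couplings gives $|S-Y|\le C$ almost surely. ∎

## 5. Signed root approximation

We now return to the original integer coordinates. In this section, $C$ denotes a constant depending only on $b$ and $d$, not necessarily polynomially. We begin in one dimension.

**Lemma 5.1.** *Let $\kappa$ be smooth, with $\kappa(0)=\kappa'(0)=0$, $\kappa'$ bounded, $\kappa''>0$ and $|\kappa'''|\le\kappa''$. Let $J$ be its Legendre transform, and define $\xi(z)$ from $J$ as in Section 2. Then the $\Phi(z)$-quantile of the density proportional to $e^{-J}$ differs from $\xi(z)$ by at most an absolute constant.*

*Proof.* Constants in this proof are absolute. Let $W$ be a standard normal variable and $\sigma^2=\kappa''(0)$. For $t\ge0$ in the interior of the domain of $J$, put $\gamma=J'(t)$ and $z=\sqrt{2J(t)}$. Then $\xi'(z)=z/\gamma$, and
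$$\xi'(z)^2=2\int_0^1s\,\kappa''(s\gamma)\,ds.$$
The hypothesis on $\kappa'''$ gives
$$\Bigl|\log\frac{\xi'(z)}\sigma\Bigr|\le\frac\gamma2,\qquad\xi''(z)=\frac{1-\xi'(z)^2/\kappa''(\gamma)}\gamma\le1,\qquad\frac{dz}{d\gamma}=\frac{\kappa''(\gamma)}{\xi'(z)}\ge\sigma e^{-3\gamma/2}.$$
Beyond the range of the signed root, $\xi'=0$. With $a=\sigma e^{-3(\gamma+1)/2}$, it follows that, for $h\ge0$,
$$\sigma e^{-\gamma/2}(1-h/a)_+\le\xi'(z+h)\le\sigma e^{\gamma/2}+h. \tag{5.1}$$
Given $W>z$, the excess $W-z$ is stochastically smaller than $|W|$. Also $E(1-|W|/a)_+\ge(1+C/a)^{-1}$. Thus (5.1) gives
$$\Bigl|\log\frac{E\{\xi'(W)\mid W>z\}}\sigma\Bigr|\le C\{\gamma+\log(1+1/\sigma)\}. \tag{5.2}$$
Taking $z=0$ and reflecting, the same bound holds for $E\xi'(W)$ with $\gamma=0$. Moreover, $\xi'(z)\le\sigma+|z|$, and so $E\xi'(W)\le\sigma+1$.

Let $F(t)$ be the upper tail of the density proportional to $e^{-J}$, and let $T(t)=P(\xi(W)>t)$. A change of variables gives
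$$\frac{F(t)}{T(t)}=\frac{E\{\xi'(W)\mid W>z\}}{E\xi'(W)}.$$
Put $\lambda(t)=\gamma+1/(1+\sigma)$. If $t\ge1$, then $1\le\kappa'(\gamma)\le\sigma^2(e^\gamma-1)$, so $\gamma\ge\log(1+\sigma^{-2})$. Hence (5.2) implies
$$|\log F(t)-\log T(t)|\le C\lambda(t),\qquad t\ge1. \tag{5.3}$$

Both tails have hazard rate at least $\lambda(t)/C$. For $F$, log-concavity shows that the hazard is at least $\gamma$ and at least its value at zero. The latter is at least $1/\int e^{-J}=1/\{\sqrt{2\pi}\,E\xi'(W)\}$. For $T$, the hazard is at least $(1+z)/\{C\xi'(z)\}$, and $\xi'(z)=z/\gamma\le\sigma+z$.

As $\lambda$ is increasing, a shift of constant length absorbs the error in (5.3). Both tails vanish beyond the domain of $J$. Thus $F(t+C)\le T(t)$ and $T(t+C)\le F(t)$ for all $t\ge0$. Reflection gives the corresponding statements for lower tails. After enlarging $C$, the two inequalities hold for all real $t$, which proves the lemma. ∎

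*Proof of Theorem 2.2.* For every $\theta$, the matrix $K''(\theta)$ has the form $\sum_zc_zzz^{\mathrm T}$, with $c_z\ge0$ and the sum taken over integer vectors of length at most $b$. Let $\beta(\theta)\in\mathbb R^{j-1}$ be the vector of regression coefficients of coordinate $j$ on the preceding coordinates, under this covariance. By Cramer's rule and the Cauchy–Binet formula, each entry of $\beta$ has the form
$$\frac{\sum_Fc_F\Delta_F\Delta_F'}{\sum_Fc_F\Delta_F^2},$$
where $c_F\ge0$ and $\Delta_F,\Delta_F'$ are integer minors of modulus at most $b^d$. Since $|\Delta_F|\le\Delta_F^2$, we have $|\beta(\theta)|\le C$ for all $\theta$.

Fix $u\in\Omega_{j-1}$. The function $J_u$ is the Legendre transform of
$$\kappa_u(\gamma)=\min_{\theta\in\mathbb R^{j-1}}\{K(\theta+\gamma e_j)-\theta\cdot u\}+I_{j-1}(u).$$
The minimizer $\theta_u(\gamma)$ has derivative $-\beta$. With $v=e_j-\beta$, differentiation gives $\kappa_u''=K''(v,v)$ and $\kappa_u'''=K'''(v,v,v)$. Thus $|\kappa_u'''|\le C\kappa_u''$, and Lemma 5.1 applies after a translation and a fixed change of scale.

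For $z\ge0$,
$$\xi_j(z;u)=\inf_{\gamma>0}\frac{\kappa_u(\gamma)+z^2/2}\gamma,\qquad|\nabla_u\kappa_u(\gamma)|=|\theta_u(0)-\theta_u(\gamma)|\le C|\gamma|.$$
The case $z<0$ is symmetric. This proves the assertion made in Section 2:
$$|\xi_j(z;u)-\xi_j(z;u')|\le C|u-u'|. \tag{5.4}$$

The conditional density of $Y_j$, given $Y_{[j-1]}=u$, is proportional to $e^{-G}$, where
$$G(t)=J_u(t)-\log Z_j(u,t)$$
is convex. By Lemma 3.1 and the bound on $\beta$, the function $\log Z_j(u,\kappa_u'(\gamma))$ is $C$-Lipschitz in $\gamma$. We claim that every minimizer of $G(t)-\gamma t$ is within $C$ of $\kappa_u'(\gamma)$. By tilting and translating, it suffices to take $\gamma=0$ and $\kappa_u'(0)=0$. Put $\sigma^2=\kappa_u''(0)$.

Suppose first that $\sigma^2\ge C_3$, where $C_3$ is large, and put $\gamma_0=C_3/\sigma^2\le1$. At the points $t=\kappa_u'(\pm\gamma_0)$, we have $|t|\le CC_3$ and $J_u(t)\ge C_3\gamma_0/C$. Between $0$ and these points, $\log Z_j$ changes by at most $C\gamma_0$. For a suitable $C_3$, therefore, $G(t)>G(0)$ at both points. Convexity proves the claim in this case.

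Suppose next that $\sigma^2<C_3$. Then $J_u(t)\ge|t|-C$. The function $\tilde I(y)=I(u,y)-I_{j-1}(u)$ is convex with minimum zero. Dilating about its minimizer gives $\int e^{-\tilde I/2}\le2^d\int e^{-\tilde I}$. Since $J_u$, evaluated at the $j$th coordinate, is at most $\tilde I$, some interval $[-C_4,C_4]$ has conditional probability greater than $1/2$. A mode to the right of $3C_4$ would give $[C_4,3C_4]$ at least the same probability, which is impossible. The same argument applies on the left, and the claim follows.

The claim implies
$$J_u'(t-C)\le G'(t)\le J_u'(t+C),$$
where $J_u'$ is taken to be $-\infty$ and $+\infty$ to the left and right of its domain. Hence the density proportional to $e^{-G}$ lies, in likelihood ratio order, between two translates of the density proportional to $e^{-J_u}$. Their quantiles differ by at most $C$.

Now generate $Y$ from a standard normal vector $W$ by taking $Y_j$ to be the $\Phi(W_j)$-quantile of its conditional law given $Y_{[j-1]}$. By Lemma 5.1,
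$$|Y_j-\xi_j(W_j;Y_{[j-1]})|\le C.$$
Induction on $j$, using (5.4), gives $|Y-\Xi(W)|\le C$. Gluing this coupling to that of Theorem 2.1 completes the proof. ∎

## 6. Three examples

The first example shows that the correction in Theorem 2.1 must grow with the dimension. Let $v_1,\dots,v_d$ be linearly independent vectors with first coordinate one, all within $\delta\le1$ of $e_1$. Let the $X_i$ be uniform on $\{0,v_1,\dots,v_d\}$, so that we may take $b=1+\delta$. Write $x=\sum_jy_jv_j$ and $y_0=n-x_1$. On the convex hull of the support,
$$I(x)=n\log(d+1)+\sum_{j=0}^dy_j\log(y_j/n).$$
For fixed $t$ and $|x|\le t$, this gives $e^{-I(x)}=O\{(d+1)^{-n}n^t\}$ as $n\to\infty$. Also $1/\mathcal Z=O(n^{-d/2})$, since $I$ is bounded on a ball of radius $\sqrt n$ about the mean. If $t<d/2$, then, for large $n$,
$$P(|Y|\le t)<(d+1)^{-n}=P(S=0).$$
No coupling can then have $|S-Y|\le t$. Letting $\delta\to0$ shows that $(2d)^\alpha$ cannot be replaced by a number below $d/2$. We do not know whether a constant multiple of $d$ suffices.

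The second example concerns the unconditional orthant probabilities of [15]. Let $\bar F(t)=P(Y\ge t)$, with inequalities taken coordinatewise, and let $\mathbf 1$ be the vector of ones. For every $n$ and every $t$, whatever the signs of the coordinates of the saddlepoint,
$$\bar F(t+\rho\mathbf 1)\le P(S\ge t)\le\bar F(t-\rho\mathbf 1).$$
The function $h\mapsto-\log\bar F(t+h\mathbf 1)$ is convex and nonnegative. Therefore, if $h\ge\rho$ and $\bar F(t+h\mathbf 1)>0$,
$$\Bigl|\log\frac{P(S\ge t)}{\bar F(t)}\Bigr|\le\frac\rho h\,\log\frac1{\bar F(t+h\mathbf 1)}.$$
For instance, let the summands have a fixed common distribution, and let $|t-ES|\le z\sqrt n$, where $1\le z=o(\sqrt n)$. With $h=z\sqrt n$, the logarithm on the right is $O(z^2)$, so the relative error is $O(z/\sqrt n)$. In the endometrial cancer study analyzed in [15], each summand equals $0$ or a fixed vector in $\{-1,0,1\}^3$. Both theorems apply to the joint law of the sufficient statistics with $b=\sqrt3$, uniformly over the regression coefficients and the number of pairs.

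The third example is a consequence that does not mention $Y$. Let $A$ and $A'$ be nonempty compact sets and $0<\lambda<1$. Applying (1.1), then log-concavity of the law of $Y$, and then (1.1) again, we obtain
$$P\bigl(S\in\{\lambda A+(1-\lambda)A'\}^{2\rho}\bigr)\ge P(S\in A)^\lambda\,P(S\in A')^{1-\lambda}.$$
Thus every sum of independent vectors with supports of diameter at most $b$ satisfies the multiplicative Brunn–Minkowski inequality, after an enlargement depending only on $b$ and $d$.
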